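# Ranking under Positional Censoring at the Missing-Completely-at-Random Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When a user reports only part of a ranking, the part reported often depends on where the items fall in it. Migali et al. (2026) call this *positional censoring* and prove that the underlying ranking remains learnable. Their algorithm relies on direct comparisons. With one comparison per observation, it orders items that are $\epsilon n$ ranks apart after about $n^2/\epsilon^2$ observations, whereas $n\log n/\epsilon^2$ suffice for data Missing Completely At Random (MCAR). We show that this factor $n$ can be removed without knowing the censoring mechanism. We consider a nonparametric class of complete-consensus models with bounded odds, and any mechanism that compares well-separated positions with constant frequency. In this setting our polynomial-time algorithm, PEERS, attains the MCAR rate up to a constant, down to a rank resolution of $O(\log^3 n)$. For list feedback, this matches a learner that knows both the ranking model and the mechanism. The result rests on a structural theorem: censored comparisons are locally additive, whatever the mechanism. We also locate the real cost of censoring. Exact recovery needs $\tilde\Theta(n^4)$ comparisons, against $\tilde\Theta(n^3)$ under MCAR. Without smoothness in the positions, $\Omega(n/\epsilon^3)$ comparisons are needed. Under the Plackett-Luce model, the restriction on the resolution disappears.

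## 1. Introduction

Preference data are sparse: in a large catalog, most pairs of items are never compared. Ranking is possible anyway because two items can be compared through their results against *third parties*. Borda count, Rank Centrality and maximum likelihood all work this way, and under MCAR sampling they need only a near-linear number of comparisons (Negahban et al., 2017; Shah & Wainwright, 2018; Chen et al., 2019).

Users, however, tend to report items according to how highly they rank them. Fahandar et al. (2017) and Migali et al. (2026) model this by letting an unknown mechanism select *positions* of the latent ranking. The latter work shows that third-party evidence can then point the wrong way. Its PIRATE algorithm therefore accepts an ordering only when it follows from a chain of statistically significant head-to-head records. Such records need a number of comparisons that is quadratic in the number of items, which leaves the sparse regime open.

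**Research Goal.** We address the following question.

> *Can one rank from positionally censored data with as few samples as from MCAR data, knowing neither the censoring mechanism nor a parametric form of the ranking model?*

We work with bounded odds, as is customary in the analysis of MCAR ranking. The answer is positive for approximate ranking and negative for exact ranking.

**Summary of Contributions.**

- In Section 3, we introduce *regular consensus*, a quantitative form of complete consensus. It defines a class of dimension $n!-1$ that contains Mallows models with bounded odds and their mixtures.
- In Section 4, we prove that censored comparisons are *locally additive* under every mechanism (Theorem 4.1). We deduce that PEERS attains the MCAR rate (Theorem 4.2), which is optimal on each instance with list feedback (Theorem 4.3). We then show that this fails for exact recovery (Theorem 4.4) and fails without smoothness in the positions (Theorem 4.5).
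- In Section 5, we treat the Plackett-Luce (PL) model with arbitrary bounded parameters, at every resolution (Theorem 5.1).

*Table 1.* Worst-case number of single comparisons, for mechanisms whose spread (Section 3.1) is bounded below. The PL row also assumes that the parameter $\Gamma$ of Section 5 is polylogarithmic.

| Ranking model and goal | MCAR | Positional censoring |
|---|:-:|:-:|
| Regular, $\epsilon\gtrsim \ln^3 n/n$ | $\Theta(n\ln(n/\delta)/\epsilon^2)$ | $\Theta(n\ln(n/\delta)/\epsilon^2)$ |
| Regular, exact | $\tilde\Theta(n^3)$ | $\tilde\Theta(n^4)$ |
| Weakly regular, $\epsilon\gtrsim \ln^3 n/n$ | $\Theta(n\ln(n/\delta)/\epsilon^2)$ | $\Omega(n/\epsilon^3)$ |
| Evenly spaced PL, $\epsilon\ge 1/n$ | $\tilde\Theta(n/\epsilon^2)$ | $\tilde\Theta(n/\epsilon^2)$ |

Section 2 recalls the model. Appendix A discusses related works and the origin of the techniques. Appendices B–E contain the proofs.

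## 2. Preliminaries

### 2.1. Notation

Throughout, $n\ge 8$ and $\delta\in(0,1/8]$. We write $[n]=\{1,\dots,n\}$, $S_n$ for the permutations of $[n]$, and $\tau_{ij}$ for the transposition of $i$ and $j$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the parameter $B$ of Definition 3.1. A tilde over $O$ or $\Theta$ hides logarithmic factors.

### 2.2. Ranking Models

A *ranking model* is a distribution $\rho$ on $S_n$. In a draw $\pi\sim\rho$, the item with label $l$ occupies position $\pi(l)$. Labels are the true ranks, with $1$ the best. They are hidden from the learner, and we use them to name items only in the analysis.

For $l<l'$ and $\pi(l)<\pi(l')$, the *swap log-odds* are
$$S_{ll'}(\pi)=\ln\frac{\rho(\pi)}{\rho(\pi\circ\tau_{ll'})}.$$
Strict *complete consensus* (Critchlow et al., 1991; Migali et al., 2026) requires all of them to be positive.

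The PL model with parameters $\theta$ fills the positions in order, choosing each remaining item $l$ with probability proportional to $\theta_l$. Thus
$$\rho(\pi)=\prod_{t=1}^n\frac{\theta_{\pi^{-1}(t)}}{\Theta_t},\qquad \Theta_t=\sum_{t'\ge t}\theta_{\pi^{-1}(t')}.$$

### 2.3. Observation Models

A *mechanism* $\psi$ is a distribution over nonempty strict partial orders $\prec_{\rm pos}$ on positions that are consistent with $<$. Each observation draws $\pi\sim\rho$ and $\prec_{\rm pos}\sim\psi$ independently. It reveals that $i$ beats $j$ exactly when $\pi(i)\prec_{\rm pos}\pi(j)$. Positions are not revealed, and observations are i.i.d.

We call $\psi$ a *list mechanism* if each realization totally orders some set of positions, its *list*, and is invariant under all permutations of the other positions. Examples are winner, top-list and full-ranking feedback, rank-dependent coarsening (Fahandar et al., 2017), and their mixtures. MCAR sampling is the case in which a uniformly random set of positions is ordered.

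## 3. Problem Formulation

### 3.1. Yield and Spread of a Mechanism

To *thin* an observation, scan its comparisons in uniformly random order and keep each one that shares no item with a comparison already kept. The same procedure applied to $\prec_{\rm pos}$ gives a random matching $\mathcal N$ of positions, independent of $\pi$. The thinned observation is distributed as the pullback of $\mathcal N$ by $\pi$. Define
$$h=\mathbb E|\mathcal N|,\qquad \bar P(r,s)=\frac{\mathbb P[(r,s)\in\mathcal N]}{h},\qquad \lambda=\mathbb E_{(r,s)\sim\bar P}\Big[\frac{s-r}{n}\Big].$$
We call $h$ the *yield* and $\lambda$ the *spread*.

A list of length $c$ gives $c/3\le|\mathcal N|\le c$. Indeed, $\mathcal N$ is nonempty, each of its pairs meets the list, and at most one listed position is unmatched. MCAR sampling has uniform $\bar P$ and $\lambda\ge1/3$. A mechanism that always compares the same two positions has constant spread as soon as they are $\Omega(n)$ apart.

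For $r\ne s$, let $M^{rs}_{ik}=\rho[\pi(i)=r,\pi(k)=s]$, and set
$$p_{ik}=\sum_{r<s}\bar P(r,s)M^{rs}_{ik},\qquad a_{ik}=p_{ik}-p_{ki}.$$
A thinned observation contains "$i$ beats $k$" with probability $hp_{ik}$. We call $a_{ik}$ the *net advantage* of $i$ over $k$.

### 3.2. Setting

Two labels $l,l'$ span a rectangle in the plot of $\pi$. We measure its size in two ways:
$$N=1+\#\{k: k \text{ is strictly between } l,l' \text{ and } \pi(k) \text{ is strictly between } \pi(l),\pi(l')\},$$
$$A=|l-l'|\,|\pi(l)-\pi(l')|/n .$$
Both are at most $|l-l'|$. Swapping $l$ and $l'$ changes the Kendall distance to the identity by $2N-1$, and the squared Spearman distance by $2nA$.

**Definition 3.1** (Regular Consensus). Let $B\ge1$. A full-support model $\rho$ is *$B$-regular* if all its swap log-odds satisfy
$$\frac{\min\{N,A\}}{Bn}\le S_{ll'}(\pi)\le\frac{B\max\{N,A\}}{n}.$$
It is *weakly $B$-regular* if this holds with the upper bound relaxed to $B(l'-l)/n$.

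Thus a mistake must be penalized in proportion to its size, but the penalty may otherwise depend on the whole ranking. For fixed $\beta>0$, the Mallows models $\rho\propto e^{-\beta\,\mathrm{Kendall}/n}$ and $\rho\propto e^{-\beta\,\mathrm{Spearman}^2/n^2}$ are regular. So is every $\rho\propto\exp\sum_l f(l/n,\pi(l)/n)$ with $1/B\le\partial_x\partial_yf\le B$.

The constraints are linear in $\rho$, so the class is closed under mixtures. It has full dimension, because the first Mallows model stays regular when each log-probability is perturbed by up to $\beta/(4n)$.

Each item has a *utility* $u_l\in[0,1]$. For regular and weakly regular models, $u_l=1-l/n$. For PL with $\theta\in[1/2,1]^n$, we set $u_l=2\theta_l-1$.

**Definition 3.2** ($\epsilon$-Accuracy). A ranking is *$\epsilon$-accurate* if it places $i$ before $j$ whenever $u_i-u_j\ge\epsilon$. A learner is *$(\epsilon,\delta)$-correct on $(\rho,\psi)$* if, for every assignment of labels to items, it returns such a ranking with probability at least $1-\delta$.

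When $u_l=1-l/n$, taking $\epsilon=1/n$ asks for exact recovery.

## 4. The PEERS Algorithm: Optimality in the General Setting

### 4.1. Algorithm

The algorithm, Pivoting on Empirically Equivalent RivalS (PEERS), first finds for each item $i$ a large set $W_i$ of items with similar records. It then compares $i$ with $j$ through their results against $W_i$. Similarity is measured after a spectral projection, since two sparse records typically have no opponent in common.

---

**Algorithm 1** PEERS.

1. **Input:** $3T$ observations and an integer $q\ge1$.
2. Thin the observations and split them into three batches of size $T$. Let $Z^{(b)}_{ik}$ be the wins minus the losses of $i$ against $k$ in batch $b$.
3. Let the columns of $V$ be the top $\min\{q^2,n\}$ right singular vectors of $Z^{(1)}$. Obtain $\bar V$ by zeroing every row of $V$ whose squared norm exceeds $q^3/n$.
4. Let $z_i$ be row $i$ of $Z^{(2)}\bar V$. Let $W_i$ consist of the $\lceil n/q\rceil$ items $k$ with smallest $\|z_k-z_i\|$.
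5. Let $\hat d_{ij}=\sum_{k\in W_i}\big(Z^{(3)}_{ik}-Z^{(3)}_{jk}\big)$ and $\hat r_i=\#\{j:\hat d_{ij}<0\}$.
6. **Return** the items in increasing order of $\hat r_i$.

---

Ties are broken arbitrarily. The running time is polynomial, and $q$ is the only tuning parameter.

### 4.2. Local Additivity

Line 5 uses $a_{ik}-a_{jk}$ as a substitute for $a_{ij}$. The next theorem justifies this for pivots $k$ near $i$. It holds under either of two conditions:

- **(R)** $\rho$ is $B$-regular and $\psi$ is arbitrary.
- **(W)** $\rho$ is weakly $B$-regular and $\bar P(r,s)\le B/n^2$ for all $r,s$.

**Theorem 4.1** (Local Additivity). *Under (R) or (W), for all items $i\ne j$ and $k$,*
$$|a_{ik}-a_{jk}-a_{ij}|\lesssim\frac{|i-j|}{n^3}\left(\frac{|i-k|}{n}+\frac{\ln n}{|i-j|^{1/3}}\right).$$
*Moreover, $a_{ij}\gtrsim\lambda(j-i)/n^3$ whenever $i<j$.*

Definition 3.1 bounds only first differences of $\ln\rho$. By itself, it gives an error of order $|i-k|/n^3$, which allows only $O(|i-j|)$ pivots. Theorem 4.1 gains a second difference. For constant spread and $|i-j|\gg\ln^3n$, it makes *a constant fraction of all items* valid pivots.

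Under (R), no averaging by the mechanism is needed: the theorem holds even if $\psi$ always reveals the same two positions. The proof is in Appendix B.

### 4.3. Sample Complexity Upper Bound

**Theorem 4.2** (Sample Complexity Upper Bound). *For every $B$ there is a constant $C$ with the following property. Assume (R) or (W), and let*
$$q\ge\frac{C}{\lambda^6},\qquad \frac{C\ln^3n}{\lambda^3n}\le\epsilon\le1,\qquad T\ge\frac{Cq^6}{\lambda^3}\cdot\frac{n\ln(n/\delta)}{h\epsilon^2}.$$
*Then PEERS is $(\epsilon,\delta)$-correct on $(\rho,\psi)$.*

In particular, fix $B$ and a positive lower bound on the spread. A single value of $q$ then serves all these instances, and the sample complexity is
$$O\!\left(\frac{n\ln(n/\delta)}{h\,\epsilon^2}\right).$$

For comparison, suppose each observation contains one comparison. PIRATE certifies a pair after a number of observations of order $1/c_{ij}$, up to logarithms, where $c_{ij}=a_{ij}^2/(p_{ij}+p_{ji})$. At distance $\epsilon n$, this is of order $n^2/\epsilon^2$. PEERS saves a factor $n$.

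### 4.4. Sample Complexity Lower Bounds

The lower bounds apply to learners that know $\rho$ and $\psi$ and may stop adaptively. Each bounds the expected number of observations under the worst assignment of labels. The proofs are in Appendix E.

**Theorem 4.3** (Instance-Wise Lower Bound). *Let $\rho$ be any weakly $B$-regular model, let $\psi$ be any list mechanism, and let $1/n\le\epsilon\le1/4$. Every $(\epsilon,\delta)$-correct learner needs $\gtrsim n\ln(n/\delta)/(h\epsilon^2)$ observations. For PL with $u_l=1-l/n$, the same bound holds after division by $\ln^2n$.*

Hence, for list mechanisms of constant spread and in the range of Theorem 4.2, knowing $\rho$ and $\psi$ is worth only a constant factor. The next result shows that some restriction on $\epsilon$ is necessary.

**Theorem 4.4** (Exact Recovery). *For every $n\ge1000$, there are a $200$-regular model and a mechanism revealing one fixed pair of positions, with $\lambda\ge1/200$, on which identifying the best item with probability $1-\delta$ requires $\Omega(n^4\ln(1/\delta))$ observations.*

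This is tight up to logarithms. Theorem 4.1 and Lemma B.1 give $c_{l,l+1}\gtrsim\lambda^2/n^4$. PIRATE recovers the whole ranking with at most $128c^{-1}\ln(96n/(c\delta))$ expected observations, where $c=\min_lc_{l,l+1}$ (Migali et al., 2026, Theorem 4.2). Under MCAR, $O(n^3\ln(n/\delta))$ comparisons suffice (Remark B.2).

Condition (R) asks the ranking model to be smooth in the positions, and condition (W) asks the mechanism to be diffuse over them. One cannot drop both requirements.

**Theorem 4.5** (Necessity of Smoothness in the Positions). *There are absolute constants $B,\lambda_0,n_0>0$ with the following property. For all $n\ge n_0$ and $1/n\le\epsilon\le1/4$, there are a weakly $B$-regular model and a single-comparison mechanism with $\lambda\ge\lambda_0$ on which every $(\epsilon,\delta)$-correct learner needs $\Omega(n\ln(1/\delta)/\epsilon^3)$ observations.*

These instances have pair frequencies and margins of the same order as those of Theorem 4.2 (Lemma B.1). So the MCAR rate cannot follow from complete consensus and pairwise margins alone.

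## 5. Near-Optimality of the PEERS Algorithm under the Plackett-Luce Model

We now take $\theta\in[1/2,1]^n$, the range considered by Migali et al. (2026), with no assumption on spacing. The PL swap odds grow near the last positions. We measure the weight that the mechanism puts there by
$$\Gamma=\max\left\{\mathbb E_{\bar P}[g_{rs}],\ \frac1\lambda\mathbb E_{\bar P}\Big[g_{rs}\frac{s-r}{n-r}\Big]\right\},\qquad g_{rs}=\frac{n^2}{(n-r)(n-s+1)}.$$
We have $\Gamma=O(1)$ if $\psi$ avoids a fixed fraction of the positions at the bottom. We have $\Gamma=O(\ln^2n)$ if $\bar P=O(n^{-2})$.

An item needs peers to be ranked through them. For $\zeta\in(0,1]$, call $i$ *$\zeta$-crowded* if
$$\#\{k:|u_k-u_i|\le x\}\ge\zeta xn\quad\text{for all }x\in(0,1].$$
If $u_l=1-l/n$, every item is $1$-crowded. For arbitrary utilities, all but $3\zeta n$ items are $\zeta$-crowded (Appendix D).

**Theorem 5.1** (Plackett-Luce Upper Bound). *There is an absolute constant $C$ with the following property. For every $\theta\in[1/2,1]^n$, every mechanism and all $\epsilon,\zeta\in(0,1]$, let*
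$$q\ge\Big(\frac{\Gamma\ln n}{\zeta}\Big)^{C},\qquad T\ge q^7\,\frac{n\ln(n/\delta)}{h\lambda^2\epsilon^2}.$$
*With probability at least $1-\delta$, PEERS correctly orders all pairs of $\zeta$-crowded items whose utilities differ by at least $\epsilon$.*

There is no restriction on $\epsilon$. Suppose that all items are $\zeta$-crowded and that $\Gamma,1/\lambda,1/\zeta$ are polylogarithmic. Then the top-$k$ set is recovered exactly from $\tilde O\big(n/(h(\theta_k-\theta_{k+1})^2)\big)$ observations. For evenly spaced parameters, the whole ranking is recovered from $\tilde O(n^3/h)$ observations, which matches Theorem 4.3 for list mechanisms.

## 6. Conclusions

Positional censoring can invalidate third-party comparisons globally, but under regular consensus it preserves them locally. This is enough to rank at the MCAR rate. For exact recovery from single comparisons, dropping either the PL assumption or the MCAR assumption leaves the rate at $\tilde\Theta(n^3)$, while dropping both raises it to $\tilde\Theta(n^4)$.

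Our results concern bounded odds and a fixed budget. The constants and the polynomial dependence on $1/\lambda$, $\Gamma$ and $1/\zeta$ are far from optimized. The complexity at rank resolutions between $1$ and $\ln^3n$ remains open.

## A. Related Works

**Rank-Dependent Missingness.** Fahandar et al. (2017) study consistency for pairs selected by position from a PL ranking. Migali et al. (2026) introduce the general model and PIRATE, which is correct under weaker assumptions than ours. Their lower bound concerns the worst instance with a given identification rate and uses winner feedback, so it is compatible with Theorem 4.2. Alovisetti et al. (2026) study $\epsilon$-accuracy in log-concave random utility models under winner and full-ranking feedback. A similar criterion appears in Saha & Gopalan (2019).

**Sampling Independent of the Latent Ranking.** Near-linear rates are established by Hajek et al. (2014), Negahban et al. (2017), Shah & Wainwright (2018), Chen et al. (2019) and Chen et al. (2022). The last of these assumes roughly evenly spaced skills, a parametric counterpart of Definition 3.1. Yang et al. (2024) and Yang & Ma (2026) allow biased comparison graphs, but the outcome on each sampled pair still follows the Bradley-Terry law. Positional censoring changes the outcome law itself.

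**Stochastic Transitivity.** Pilliat et al. (2023) use third parties under strong stochastic transitivity, which censored data can violate. Censored data do satisfy weak transitivity, studied by Mao et al. (2018) and Zhang & Chen (2025). By Theorem 4.5, weak transitivity with our margins cannot give a rate better than $n/\epsilon^3$.

**Techniques.** Pivoting is used by Saha & Gopalan (2019), and comparisons within groups of similar strength by Chen et al. (2022). Nearest-neighbor estimators whose bias is a product of two distances appear in Dwivedi et al. (2022), for latent factor models. Our spectral step follows the ideas of McSherry (2001) and Chatterjee (2015). The dyadic averaging in Appendix B is analogous to multiscale replacement arguments for particle systems (Gonçalves & Jara, 2014). To our knowledge, Theorem 4.1 and the rates under positional censoring are new.

## B. Local Additivity

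### B.1. First-Order Estimates

**Lemma B.1.** *Let $\rho$ be weakly $B$-regular and $r\neq s$.*

*(a) For $c\le4$, the probability that $c$ given distinct labels occupy $c$ given distinct positions, respectively, is $\asymp n^{-c}$.*

*(b) For distinct $i,j,k$, the quantities $|M^{rs}_{ik}-M^{rs}_{jk}|$, $|M^{rs}_{ki}-M^{rs}_{kj}|$ and $|M^{rs}_{ij}-M^{rs}_{ji}|$ are $\lesssim|i-j|/n^3$. Hence $|a_{ik}-a_{jk}|\lesssim|i-j|/n^3$ for all $i,j,k$.*

*(c) For $i<j$ and $r<s$, we have $M^{rs}_{ij}-M^{rs}_{ji}\gtrsim(j-i)(s-r)/n^4$.*

*Proof.* (a) Any two placements of the labels are related by at most $c$ transpositions of positions. Each transposition changes $\rho$ by a factor of at most $e^B$.

(b) Composition with $\tau_{ij}$ maps one event bijectively to the other and changes $\rho$ by a factor of at most $e^{B|i-j|/n}$. Now apply (a).

(c) Condition on $\pi(i)=r$ and $\pi(j)=s$, so that $A=(j-i)(s-r)/n$ is fixed. Since $0\le S_{ij}\le B$, the difference equals
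$$M^{rs}_{ij}\,\mathbb E[1-e^{-S_{ij}}]\gtrsim n^{-3}\,\mathbb E\min\{N,A\}.$$
If $A\le4$, then $\min\{N,A\}\ge A/4$. If $A>4$, then $N-1$ is a sum of $(j-i-1)(s-r-1)\asymp An$ indicators. By (a), its conditional mean is $\asymp A$ and its conditional second moment is $\lesssim A^2$. The Paley-Zygmund inequality gives $\mathbb E\min\{N,A\}\gtrsim A$. ∎

**Remark B.2** (Exact Recovery under MCAR). By (c),
$$\mathbb E[\pi(i+1)-\pi(i)]=\sum_{r<s}(s-r)\big(M^{rs}_{i,i+1}-M^{rs}_{i+1,i}\big)\gtrsim1.$$
In one MCAR comparison, the wins minus losses of item $i$ have mean $(n+1-2\mathbb E\pi(i))/\binom n2$ and variance at most $2/n$. Consecutive means therefore differ by $\gtrsim n^{-2}$. By Bernstein's inequality, sorting the totals recovers the ranking from $O(n^3\ln(n/\delta))$ comparisons.

### B.2. Second Differences

**Lemma B.3.** *Assume (R) or (W). Let $m=|i-j|\ge1$ and $k,k'\notin\{i,j\}$. Then*
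$$|(a_{ik}-a_{jk})-(a_{ik'}-a_{jk'})|\lesssim\frac1{n^3}\left(\frac{m|k-k'|}{n}+m^{2/3}\ln n\right).$$

*Proof.* Let $\omega$ be either $\bar P$ or its transpose, and put $F(\pi)=\rho(\pi)-\rho(\pi\circ\tau_{ij})$. For $l\notin\{i,j\}$, define
$$Q(l)=\sum_\pi F(\pi)\,\omega(\pi(i),\pi(l)).$$
The two choices of $\omega$ give $p_{il}-p_{jl}$ and $p_{li}-p_{lj}$. It is therefore enough to bound $|Q(k)-Q(k')|$. Weak regularity and Lemma B.1 give
$$|F|\lesssim\frac mn\rho,\qquad |Q(l)|\lesssim\frac m{n^3},\qquad |Q(l)-Q(l')|\lesssim\frac{|l-l'|}{n^3}.\tag{1}$$

**Step 1: reduction to neighboring blocks.** A *block* is a set of consecutive elements of $[n]\setminus\{i,j\}$. Write $Q(J)$ for the average of $Q$ over a block $J$, and set $K=m^{2/3}$. We will show that if $J$ consists of two blocks $J_0,J_1$ of size $D$ each, then
$$|Q(J_0)-Q(J_1)|\lesssim n^{-3}\big(K+m/\sqrt K+mD/n\big).\tag{2}$$

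This implies the lemma. If $|k-k'|>n/4$, the second bound in (1) suffices. If $0<|k-k'|\le n/4$, take a block containing $k$ and $k'$ whose size is a power of two and at most $2|k-k'|$. Halve it repeatedly down to $\{k\}$, and likewise down to $\{k'\}$. Summing (2) along both chains gives the claim.

Pair the $e$-th element of $J_0$ with the $e$-th element of $J_1$, for $e\in[D]$. Paired labels differ by at most $D+2$. If $D\le2K$, the third bound in (1) gives (2). Assume from now on that $D>2K$.

**Step 2: paired labels are ordered almost fairly.** Let $\mathcal O$ record the positions of all labels outside $J$ and the unordered set of positions of each pair. Let $\xi_e=\pm1$ according to whether the $J_0$-member of pair $e$ comes first.

Given $\mathcal O$, flipping one sign changes the probability by a factor of at most $e^{B(D+2)/n}$. Hence $|\mathbb E[\xi_e\mid\mathcal O,\xi_1,\dots,\xi_{e-1}]|\lesssim D/n$. Subtracting these conditional means leaves orthogonal martingale differences of variance at most one. So, for $\mathcal O$-measurable coefficients $c_e$,
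$$\mathbb E\Big[\big|\textstyle\sum_ec_e\xi_e\big|\ \Big|\ \mathcal O\Big]\lesssim\|c\|_2+\frac Dn\|c\|_1.\tag{3}$$

Under (W), the difference $\sum_{l\in J_0}\omega(\pi(i),\pi(l))-\sum_{l\in J_1}\omega(\pi(i),\pi(l))$ has this form with $|c_e|\le B/n^2$. By (1) and (3),
$$D\,|Q(J_0)-Q(J_1)|\lesssim\frac mn\cdot\frac{\sqrt D+D^2/n}{n^2},$$
which gives (2).

**Step 3: replacing one position by a window.** Now assume (R). By linearity, we may take $\omega$ to be a point mass at some $(r,s)$ with $r\ne s$. Let
$$\ell=Kn/D\in[2,n/2),\qquad R=\{t\in[n]\setminus\{r\}:|t-s|\le\ell\},$$
so that $\ell/2\le|R|\le3\ell$. Define
$$I=\mathbb I[\pi(i)=r],\qquad y_t=\mathbb I[\pi^{-1}(t)\in J],\qquad x_t=\mathbb I[\pi^{-1}(t)\in J_0]-\mathbb I[\pi^{-1}(t)\in J_1].$$
Let $X=\sum_{t\in R}x_t$ and $Y=\sum_{t\in R}y_t$, with negative powers of $Y$ set to zero when $Y=0$. Then
$$D\big(Q(J_0)-Q(J_1)\big)=\sum_\pi FIx_s,\qquad x_s=\sum_{t\in R}\frac{x_sy_t-y_sx_t}{Y}+y_s\frac XY.\tag{4}$$

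Consider the term $\varphi_t=I(x_sy_t-y_sx_t)/Y$ for $t\ne s$. It vanishes unless $y_s=y_t=1$. It changes sign when the occupants of $s$ and $t$ are exchanged. Denote this involution by $\pi\mapsto\pi^{st}$.

When $\varphi_t\ne0$, the two exchanged labels lie in $J$, so every label between them lies in $J\cup\{i,j\}$. Both in $\pi$ and in $\pi\circ\tau_{ij}$, their rectangle therefore has
$$N\le Y+3,\qquad A\le(2D+2)\ell/n\le4K.$$
Regularity gives $|F(\pi)-F(\pi^{st})|\lesssim\rho(\pi)(Y+K)/n$. Consequently,
$$\Big|\sum_{t\in R}\sum_\pi F\varphi_t\Big|=\frac12\Big|\sum_{t\in R}\sum_\pi\big(F(\pi)-F(\pi^{st})\big)\varphi_t\Big|\lesssim\frac1n\mathbb E[Iy_s(Y+K)]\lesssim\frac{KD}{n^3}.\tag{5}$$
The last step uses Lemma B.1(a) and $|R|D/n\le3K$.

**Step 4: the window is almost balanced.** The variables $I$, $y_s$ and $Y$ are $\mathcal O$-measurable. Also $X=\sum_ec_e\xi_e$, where $c_e\in\{0,\pm1\}$ is $\mathcal O$-measurable and at most $Y$ coefficients are nonzero. By (1) and (3),
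$$\Big|\sum_\pi FIy_s\frac XY\Big|\lesssim\frac mn\,\mathbb E\Big[Iy_s\Big(Y^{-1/2}+\frac Dn\Big)\Big].\tag{6}$$

Exchanging position $s$ with any $t\in R$ preserves $I$ and $Y$, and changes $\rho$ by a factor of at most $e^B$. Averaging over $t$ and applying Cauchy-Schwarz,
$$\mathbb E[Iy_sY^{-1/2}]\lesssim\frac{\mathbb E[I\sqrt Y]}{|R|}\le\frac{\sqrt{\mathbb E[I]\,\mathbb E[IY]}}{|R|}\lesssim\frac{\sqrt K}{n\ell}=\frac{D}{n^2\sqrt K}.$$
Since $\mathbb E[Iy_s]\lesssim D/n^2$, the right side of (6) is $\lesssim Dn^{-3}(m/\sqrt K+mD/n)$. Together with (4) and (5), this proves (2). ∎

### B.3. Proof of Theorem 4.1

The lower bound on $a_{ij}$ follows by averaging Lemma B.1(c) over $\bar P$.

The expression $a_{ik}-a_{jk}-a_{ij}$ is zero for $k\in\{i,j\}$. Otherwise, choose $k'\notin\{i,j\}$ with $|k'-i|\le2$. By Lemma B.1(b) and skew-symmetry, both $|a_{ik'}|$ and $|a_{jk'}-a_{ji}|$ are $\lesssim n^{-3}$. Thus $|a_{ik'}-a_{jk'}-a_{ij}|\lesssim n^{-3}$. Now apply Lemma B.3, noting that $|k-k'|\le3|k-i|$. ∎

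## C. Analysis of the PEERS Algorithm

Both upper bounds follow from one proposition.

**Proposition C.1.** *Let $0<\kappa\le1\le\Lambda$, $\epsilon,\zeta\in(0,1]$, $u\in[0,1]^n$ and $G=n^2a/\kappa$. Suppose that, for all $i,j,k$:*

1. *$n^2p_{ik}\le\Lambda$;*
2. *$G_{ij}\ge u_i-u_j$ whenever $u_i\ge u_j$;*
3. *$|G_{ik}-G_{jk}|\le\Lambda|u_i-u_j|$;*
4. *$|G_{ik}-G_{jk}-G_{ij}|\le|u_i-u_j|\big(\Lambda|u_i-u_k|+\tfrac14\big)$ whenever $|u_i-u_j|\ge\epsilon/2$.*

*Let $q\ge10^6\Lambda^6/\zeta^2$ and $T\ge C_0q^6\Lambda n\ln(n/\delta)/(h\kappa^2\epsilon^2)$, where $C_0$ is an absolute constant. With probability at least $1-\delta$, PEERS correctly orders all pairs of $\zeta$-crowded items whose utilities differ by at least $\epsilon$.*

*Proof.* **Step 1: concentration.** We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). It states that independent centered $n\times n$ matrices $\Xi_t$ of norm at most $2$ satisfy
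$$\mathbb P\big[\|\textstyle\sum_t\Xi_t\|\ge x\big]\le2n\exp\big(-x^2/(2\sigma^2+4x/3)\big),$$
where $\sigma^2$ bounds the norms of $\sum_t\mathbb E\,\Xi_t\Xi_t^\top$ and $\sum_t\mathbb E\,\Xi_t^\top\Xi_t$.

Let $\hat G^{(b)}=n^2Z^{(b)}/(Th\kappa)$, which has mean $G$. One thinned observation contributes to $Z^{(b)}$ a skew-symmetric matrix with at most one nonzero entry, equal to $\pm1$, in each row. By condition 1, a given row is nonzero with probability at most $2h\Lambda/n$. After centering, we may therefore take $\sigma^2=2Th\Lambda/n$, which exceeds $\ln(n/\delta)$.

Apply the matrix inequality to batch 1. Apply the scalar Bernstein inequality to batches 2 and 3, conditionally on the earlier batches, with a union bound over at most $2n^2$ sums. With probability at least $1-\delta$,
$$\|\hat G^{(1)}-G\|\le\eta n,\qquad |(\hat G^{(2)}-G)_k\,v|\le\eta n\|v\|_\infty,\qquad\Big|\sum_{k\in W_i}(\hat G^{(3)}-G)_{jk}\Big|\le\eta n\tag{7}$$
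for all $i,j,k$ and all columns $v$ of $\bar V$. Here a single subscript denotes a row, and $\eta=O\big(\sqrt{\Lambda n\ln(n/\delta)/(Th\kappa^2)}\big)$. For large $C_0$, we have $\eta\le\epsilon/(9q^3)$. We work on this event.

**Step 2: most rows are well estimated.** Let $\Pi=VV^\top$ and $\Pi^\perp=\mathrm{Id}-\Pi$. Cut $[0,1]$ into $q^2$ equal intervals, and replace each row of $G$ by a representative row whose utility lies in the same interval. By condition 3, this gives a matrix $G_0$ of rank at most $q^2$ with $\|G-G_0\|_F\le\Lambda n/q^2$.

By the choice of $V$, we have $\|\hat G^{(1)}\Pi^\perp\|\le\|\hat G^{(1)}-G_0\|$. Hence
$$\|G\Pi^\perp\|\le\Lambda n/q^2+2\eta n\le3\Lambda n/q^2,$$
$$\|G\Pi^\perp\|_F\le q\|G_0\Pi^\perp\|+\Lambda n/q^2\le5\Lambda n/q.$$
Put $w=\lceil n/q\rceil$, $\alpha=\Lambda/\sqrt q$ and $b_k=\|G_k\Pi^\perp\|/\sqrt n$. By Cauchy-Schwarz, the average of $b_k$ over any $w$ items is at most $5\alpha$.

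Let $\tilde G=\hat G^{(2)}\bar VV^\top$ and $e_k=\|\tilde G_k-G_k\|/\sqrt n$. We have
$$\tilde G_k-G_k=(\hat G^{(2)}-G)_k\bar VV^\top+G_k(\bar V-V)V^\top-G_k\Pi^\perp.$$
The entries of $\bar V$ are at most $q^{3/2}/\sqrt n$ in absolute value. By (7), the first term has norm at most $\eta q^{5/2}\sqrt n\le\alpha\sqrt n$. At most $n/q$ rows of $V$ were zeroed, and $|G_{kl}|\le\Lambda$ by condition 3. So the second term also has norm at most $\alpha\sqrt n$. Thus $e_k\le b_k+2\alpha$, and the average of $e_k$ over any $w$ items is at most $7\alpha$.

**Step 3: the selected peers are close on average.** Fix a $\zeta$-crowded item $i$, and write $d(k)=\|G_i-G_k\|/\sqrt n$. There is a set $U$ of $w$ items whose utilities are within $1/(\zeta q)\le q^{-1/2}$ of $u_i$. On $U$ we have $d(k)\le\alpha$. Averaging $b_i\le b_k+d(k)$ over $U$ gives $b_i\le6\alpha$, and so $e_i\le8\alpha$.

The distances $\|z_i-z_k\|$ are proportional to $\|\tilde G_i-\tilde G_k\|$. The average of the latter over $W_i$ is therefore at most its average over $U$. By the triangle inequality,
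$$\frac1w\sum_{k\in W_i}d(k)\le\alpha+2(8\alpha+7\alpha)=31\alpha.\tag{8}$$

Conversely, let $x_k=|u_i-u_k|$. At least $\zeta x_kn/(4\Lambda)$ items $l$ satisfy $|u_l-u_i|\le x_k/(4\Lambda)$. For each of them, conditions 2 and 3 and skew-symmetry give
$$|G_{kl}-G_{il}|\ge|G_{ki}|-2\Lambda|u_l-u_i|\ge x_k/2.$$
Hence $d(k)\ge\frac14\sqrt{\zeta/\Lambda}\,x_k^{3/2}$. By (8) and Jensen's inequality,
$$\frac1w\sum_{k\in W_i}x_k\le\frac{25\Lambda}{(\zeta q)^{1/3}}\le\frac1{4\Lambda}.\tag{9}$$

**Step 4: the comparisons are correct.** Let $|u_i-u_j|\ge\epsilon/2$. By condition 4 and (9), the average of $G_{ik}-G_{jk}$ over $W_i$ is within $|u_i-u_j|/2$ of $G_{ij}$. By condition 2, this average has the sign of $u_i-u_j$ and magnitude at least $\epsilon/4$. By (7), replacing $G$ with $\hat G^{(3)}$ changes it by at most $2\eta q<\epsilon/4$.

Thus $\hat d_{ij}$ has the correct sign. Since $\hat d_{ii}=0$,
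$$\#\{j:u_j\ge u_i+\epsilon/2\}\le\hat r_i<\#\{j:u_j>u_i-\epsilon/2\}.$$
For crowded $i,i'$ with $u_i-u_{i'}\ge\epsilon$, these inequalities give $\hat r_i<\hat r_{i'}$. ∎

*Proof of Theorem 4.2.* Take $u_l=1-l/n$, $\zeta=1$, $\kappa=c\lambda$ and $\Lambda=C'/\lambda$, where $c$ is small and $C'$ is large, both depending only on $B$. Conditions 1–3 follow from Lemma B.1. By Theorem 4.1,
$$|G_{ik}-G_{jk}-G_{ij}|\le\Lambda|u_i-u_j|\big(|u_i-u_k|+|i-j|^{-1/3}\ln n\big).$$
So condition 4 holds once $\epsilon n/2\ge(4\Lambda\ln n)^3$. Apply Proposition C.1. ∎

## D. Analysis under the Plackett-Luce Model

**Most items are crowded.** Each item that is not $\zeta$-crowded is the center of an interval of some radius $x\le1$ that contains fewer than $\zeta xn$ items. Take a minimal subfamily of these intervals covering all such items. No point lies in three of its intervals, and all of them lie in $[-1,2]$. Their radii thus sum to at most $3$, so they contain at most $3\zeta n$ items.

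*Proof of Theorem 5.1.* We verify the conditions of Proposition C.1. Let $H=1+\ln n$ and fix $r<s$. Implied constants in this appendix are absolute.

**Pair marginals.** We claim that, for $i\ne k$ and all $\theta\in[1/2,1]^n$,
$$\frac1{4n^2}\Big(\frac{n-s+1}n\Big)^4\le M^{rs}_{ik}\le\frac{4g_{rs}}{n^2}.\tag{10}$$
At step $t$, there are $c=n-t+1$ items left, and each is chosen with probability between $1/(2n)$ and $2/c$. This gives the upper bound.

For $t<r$, we have $c\ge3$, and both $i$ and $k$ are avoided with probability at least $(c-2)/(c+2)$. For $r<t<s$, we have $c\ge2$, and $k$ is avoided with probability at least $(c-1)/(c+1)$. Both quantities are at least $(1-1/c)^4$. The product of $(1-1/c)^4$ over $t<s$ telescopes, which gives the lower bound. In particular, $n^2p_{ik}\le4\Gamma$.

**Margin.** If $\pi(i)=r$ and $\pi(k)=s$, then
$$S:=\ln\frac{\rho(\pi)}{\rho(\pi\circ\tau_{ik})}=\sum_{t=r+1}^s\ln\frac{\Theta_t-\theta_k+\theta_i}{\Theta_t}.\tag{11}$$
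For $\theta_i\ge\theta_k$, this yields $e^S-1\ge(s-r)(\theta_i-\theta_k)/n$.

Let $\tilde{\mathbb E}$ denote expectation under the distribution $(s-r)\bar P(r,s)/(n\lambda)$. The definition of $\Gamma$ implies $\tilde{\mathbb E}[n/(n-s+1)]\le\Gamma$. By (10) and Jensen's inequality,
$$n^2a_{ik}\ge\frac\lambda4(\theta_i-\theta_k)\,\tilde{\mathbb E}\Big[\Big(\frac{n-s+1}n\Big)^4\Big]\ge\frac{\lambda}{8\Gamma^4}(u_i-u_k).$$
So condition 2 holds with $\kappa=\lambda/(8\Gamma^4)$.

**Derivatives.** Regard $f=\rho(\pi)$ and $\bar f=\rho(\pi\circ\tau_{ik})$ as functions of $\theta\in[1/2,1]^n$. Since $\Theta_t\ge(n-t+1)/2$, the first partial derivatives of $\ln f$ and $\ln\bar f$ are $O(H)$, and the second ones are $O(1)$. By (11), $S$ and its first and second partial derivatives are $O(\nu)$, where
$$\nu=\sum_{t=r+1}^s\frac1{n-t+1}\le H\,\frac{s-r}{n-r}.$$
We have $|f-\bar f|\le|S|(f+\bar f)$ and
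$$\partial(f-\bar f)=(f-\bar f)\,\partial\ln f+\bar f\,\partial S.$$
Differentiating once more shows that all partial derivatives of $f-\bar f$ of order at most two are $O(H^2\nu(f+\bar f))$. Sum over $\pi$, apply (10), and average over $\bar P$. It follows that all partial derivatives of $G_{ik}$ of order at most two are $O(H^3\Gamma^5)$, uniformly on the cube.

**Conditions 3 and 4.** By symmetry, $G_{ik}-G_{jk}$ vanishes when $\theta_j=\theta_i$. Integrating in $\theta_j$ gives condition 3.

For distinct $i,j,k$, the function $G_{ik}-G_{jk}-G_{ij}$ vanishes when $\theta_j=\theta_i$, and also when $\theta_k=\theta_i$. Integrating its mixed derivative in $(\theta_j,\theta_k)$ bounds it by $O(H^3\Gamma^5)\,|u_i-u_j|\,|u_i-u_k|$. It is identically zero if two of the indices coincide.

All four conditions thus hold for every $\epsilon$, with $\Lambda=O(H^3\Gamma^5)$. For large $C$, the choices of $q$ and $T$ in Theorem 5.1 meet the requirements of Proposition C.1. ∎

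## E. Proofs of the Lower Bounds

We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1), in the i.i.d. form given by Migali et al. (2026, Lemma E.5). For mutually absolutely continuous observation laws $P,P'$, an almost surely finite stopping time $T$, and an event $E$ determined by time $T$,
$$\mathbb E_P[T]\,D_{\rm KL}(P\|P')\ge\mathrm{kl}\big(\mathbb P_P[E],\mathbb P_{P'}[E]\big),\tag{12}$$
where $\mathrm{kl}$ is the binary relative entropy. If the two instances have no correct answer in common, we can choose $E$ so that the right side is $\Omega(\ln(1/\delta))$.

If $P'$ arises from $P$ by exchanging two items, symmetry gives
$$D_{\rm KL}(P\|P')=D_{\rm KL}(P'\|P)=\frac12\sum_o\big(P(o)-P'(o)\big)\ln\frac{P(o)}{P'(o)}\le\sum_oP(o)\ln^2\frac{P(o)}{P'(o)}.\tag{13}$$

### E.1. Proof of Theorem 4.3

Let $m=\lceil\epsilon n\rceil\le n/2$. The graph joining $l$ to $l+m$ is a disjoint union of paths with at least two vertices each. It therefore contains at least $n/3$ disjoint pairs.

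For each such pair $e$, let $E_e$ be the event that the output inverts $e$ and none of the other chosen pairs. These events are disjoint and have total probability at most $\delta$. Let $\chi_e$ be the probability that a member of $e$ occupies a listed position. Then $\sum_e\chi_e\le3h$.

Fewer than $n/6$ pairs have $\mathbb P[E_e]>6\delta/n$, and fewer than $n/6$ have $\chi_e>18h/n$. Choose a pair with neither property, and let $P'$ be the observation law with its two items exchanged. Under $P'$, the event $E_e$ has probability at least $1-\delta$.

Every observation $o$ satisfies $|\ln(P(o)/P'(o))|\le Bm/n$. An observation in which neither item is listed is fixed by the exchange, so its log-ratio is zero. By (13), $D_{\rm KL}(P'\|P)\lesssim h\epsilon^2/n$. Apply (12) with the roles of $P$ and $P'$ reversed, using
$$\mathrm{kl}(1-\delta,6\delta/n)\ge(1-\delta)\ln\frac n{6\delta}-\ln2\gtrsim\ln(n/\delta).$$
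For PL, the argument is the same, except that (11) bounds the log-ratio by $O(\epsilon\ln n)$. ∎

### E.2. Proof of Theorem 4.4

Let $\gamma=1/(100n)$ and $\rho_0\propto e^{-\gamma\,\mathrm{Kendall}}$. The mechanism reveals the positions $r=\lfloor n/2\rfloor-\lfloor n/200\rfloor$ and $s=n+1-r$, so $\lambda\ge1/200$. Let $M=M^{rs}$ under $\rho_0$.

For $k\ge3$ and $t\notin\{r,s\}$, put $\mu_t=\rho_0[\{\pi(1),\pi(2)\}=\{r,t\},\pi(k)=s]$. Swapping labels $1$ and $2$ changes the Kendall distance by exactly one. Hence
$$M_{1k}+M_{2k}=\sum_t\mu_t,\qquad M_{1k}-M_{2k}=\tanh(\gamma/2)\sum_t\mu_t\,\mathrm{sign}(t-r).$$
Exchanging positions $t$ and $t'$ shows that $\mu_t/\mu_{t'}\le e^{2n\gamma}=e^{0.02}$. The numbers of positive and negative signs differ by at most $n/100+1$. Therefore
$$\frac{|M_{1k}-M_{2k}|}{M_{1k}+M_{2k}}\le\frac\gamma2\Big(\frac{n/100+1}{n-2}+e^{0.02}-1\Big)\le\frac\gamma{40}.$$
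The same bound holds for $M_{k1}$ and $M_{k2}$.

Obtain $\tilde M$ from $M$ as follows. For every $k\ge3$, replace $M_{1k}$ and $M_{2k}$ by their average, and do the same for $M_{k1}$ and $M_{k2}$. Then $|\ln(\tilde M_o/M_o)|\le\gamma/20$ for every outcome $o$. Writing $o(\pi)=(\pi^{-1}(r),\pi^{-1}(s))$, define
$$\rho(\pi)=\rho_0(\pi)\,\tilde M_{o(\pi)}/M_{o(\pi)}.$$
This is a ranking model with observation law $\tilde M$. Its swap log-odds are within $\gamma/10$ of $\gamma(2N-1)$, and hence lie in $[\gamma N/2,2\gamma N]$. So $\rho$ is $200$-regular.

Exchanging items $1$ and $2$ changes the best item, but it alters $\tilde M$ only at $(1,2)$ and $(2,1)$. These outcomes have probability $O(n^{-2})$ and log-ratio $\pm\gamma$. By (13), the divergence is $O(n^{-4})$, and (12) completes the proof. ∎

### E.3. Proof of Theorem 4.5

We use comparisons between two adjacent positions to cancel the third-party evidence that separates items $1$ and $j=m+1$, where $m=\lceil\epsilon n\rceil$. Let $b>0$ be a small absolute constant, and let $n\ge1/b$. Implied constants in this proof do not depend on $b$.

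**Base instance.** Let $r=\lfloor n/2\rfloor$ and define
$$v_t=\frac{b^2t}{n}+\begin{cases}-b&t<r,\\-b^2&t=r,\\ b^2&t=r+1,\\ b&t>r+1,\end{cases}\qquad\rho_0(\pi)\propto\exp\Big(\frac1n\sum_ll\,v_{\pi(l)}\Big).$$
Labels $l<l'$ at positions $t<t'$ have swap log-odds $(l'-l)(v_{t'}-v_t)/n$, which lie in $[b^2A/n,\,3b(l'-l)/n]$.

The mechanism reveals $(r,r+1)$ with probability $1-b$ and $(1,n)$ with probability $b$, so $\lambda\ge b/2$. Under $\rho_0$, write $M=M^{r,r+1}$, $M'=M^{1,n}$ and $p=(1-b)M+bM'$.

For distinct $l,l',k$, we have
$$M_{lk}-M_{l'k}=\sum_{t\ne r,r+1}\mu_t\tanh\frac{(l'-l)(v_t-v_r)}{2n},$$
where $\mu_t=\rho_0[\{\pi(l),\pi(l')\}=\{r,t\},\pi(k)=r+1]$. The argument for Lemma B.1(a) gives $\mu_t=2n^{-3}(1+O(b))$. Each hyperbolic tangent equals $\frac{l'-l}{2n}(\pm b+O(b^2))$, and the counts of the two signs differ by at most one. Hence
$$|M_{lk}-M_{l'k}|=O(b^2|l-l'|/n^3).\tag{14}$$
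The same holds in the second index. The bound on the swap log-odds gives (14) directly for $bM'$, so it also holds for $p$.

**Correction.** For $k>j$, put
$$d_k=\frac{p_{jk}-p_{1k}}{(1-b)M_{1k}},\qquad d'_k=\frac{p_{kj}-p_{k1}}{(1-b)M_{k1}}.$$
By (14), these are $O(b^2m/n)$ in size and $O(b^2/n)$-Lipschitz in $k$. For a constant $L\ge3$, let
$$\alpha(l)=\Big(1-\frac{l-1}m\Big)_+,\qquad\chi(k)=\min\Big\{1,\Big(\frac km-L\Big)_+\Big\},$$
$$f(l,k)=\alpha(l)\chi(k)d_k+\alpha(k)\chi(l)d'_l,$$
where a term is zero whenever its factor $\chi$ is zero. For a constant $C$ independent of $L$ and $b$, we have $|f|\le Cb^2m/n$, and $f$ is $Cb^2/n$-Lipschitz in each argument. Fix $L=2C+3$ and define
$$\rho(\pi)=\frac1Z\,\rho_0(\pi)\big(1+f(\pi^{-1}(r),\pi^{-1}(r+1))\big),$$
with $Z$ the normalizing constant.

**Weak regularity.** Consider a swap of labels $l<l'$.

- If it involves neither position $r$ nor $r+1$, its log-odds are unchanged.
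- If it involves exactly one of them, its base log-odds exceed $b^2A/n$ by at least $(b-b^2)(l'-l)/n$. The correction changes them by at most $2Cb^2(l'-l)/n$, which is smaller when $b$ is small.
- If it involves both, the excess is $2b^2(l'-l)/n$. The correction changes the log-odds by at most $4Cb^2m/n$, and only when $l'-l\ge(L-1)m$. By the choice of $L$, the excess is again larger.

Thus $\rho$ is weakly $b^{-2}$-regular, and its swap log-odds are at most $(l'-l)/n$.

**Divergence.** Let $\tilde p$ be the observation law under $\rho$. Then
$$Z\tilde p_{lk}=(1-b)M_{lk}\big(1+f(l,k)\big)+bM'_{lk}\big(1+\mathbb E_{\rho_0}[f\mid\pi(l)=1,\pi(k)=n]\big).$$
The correction vanishes unless a label at most $m$ occupies position $r$ or $r+1$. This event has conditional probability $O(m/n)$, so the conditional expectation is $O(m^2/n^2)$.

For $k\ge(L+1)m$, we have $f(1,k)=d_k$ and $f(j,k)=0$. Both $Z\tilde p_{1k}$ and $Z\tilde p_{jk}$ then equal $p_{jk}(1+O(m^2/n^2))$. The transposed entries behave in the same way.

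Now exchange items $1$ and $j$. Outcomes pairing one of them with some $k\ge(L+1)m$ have total probability $O(1/n)$ and log-ratio $O(m^2/n^2)$. The other outcomes involving them have total probability $O(m/n^2)$ and log-ratio $O(m/n)$. By (13), the divergence is
$$O\big(m^4/n^5+m^3/n^4\big)=O(\epsilon^3/n).$$
No ranking is $\epsilon$-accurate for both instances, so (12) completes the proof. ∎
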